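# Dimension-Free Probe Complexity of Model-Free Ergodic Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Model-free methods for ergodic resource allocation probe a wireless system with Gaussian perturbations of the policy parameters, and aim at the dual value of a Gaussian-smoothed surrogate program. We ask how many probes it takes to reach that value. Known general bounds are proportional to the number $N_\phi$ of policy parameters. For concave Lipschitz services, we show that the correct factor is $d=\min\{N_\phi,\,N_S+R^2/\mu^2\}$, where $N_S$ is the number of services, $R$ is the radius of the parameter set of the surrogate, and $\mu$ is the smoothing parameter. A primal-dual method with two probes per fading block attains the smoothed dual value, and meets the ergodic constraints, with error of order $\sqrt{d/n}$ after $n$ blocks. No smoothness, sparsity or low-rank structure is assumed. A matching lower bound shows that all three quantities in $d$ are necessary. For kernel policies with any number of features, it follows that the unsmoothed optimum is learned at the rate $n^{-1/4}$, which is also optimal.

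**Index Terms**—Wireless Systems, Stochastic Resource Allocation, Zeroth-order Optimization, Gaussian Smoothing, Lagrangian Duality, Oracle Complexity.

## I. Introduction and Problem Formulation

Consider a wireless system whose fading state $H$ is drawn independently in each block from an unknown distribution. A policy $p$ assigns $N_R$ resources to each state, and the system returns $N_S$ instantaneous services $f(p(H),H)$. Long-term design amounts to the program [1]

$$
\begin{array}{rl}\underset{x,\,p}{\text{maximize}}& g(x)\\ \text{subject to}& x\le \mathbb E\{f(p(H),H)\},\quad (x,p)\in\mathcal X\times\mathcal P,\end{array}\tag{1}
$$

whose value we denote by $\mathscr P^*$. The utility $g$ is known, concave and continuous on a compact convex set $\mathcal X\subset\mathbb R^{N_S}$, which includes any known constraints on $x$. The function $f$ is unknown.

To search over policies, one restricts them to a family $\phi(\cdot,\theta)$, $\theta\in\mathbb R^{N_\phi}$ [2]. A *probe* at $\theta$ returns $F(\theta,H)\triangleq f(\phi(H,\theta),H)$ for the current block. Write $\bar F(\theta)\triangleq\mathbb E\{F(\theta,H)\}$. Kalogerias, Eisen, Pappas and Ribeiro [3] replace $\bar F$ by $\bar F_\mu(\theta)\triangleq\mathbb E\{\bar F(\theta+\mu U)\}$, with $U$ standard Gaussian, since the gradient of $\bar F_\mu$ can be estimated from probes [4]. Their target is the *smoothed dual value*

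$$
\mathscr D^*_\mu\triangleq\inf_{\lambda\ge0}\ \max_{x\in\mathcal X,\ \|\theta\|\le R}\ g(x)+\langle\lambda,\bar F_\mu(\theta)-x\rangle .\tag{2}
$$

Here we have taken the parameter set to be a ball around the initial parameter, and omitted their feasibility slack, which can only lower the value. They bound $|\mathscr D_\mu^*-\mathscr P^*|$ by $\mathcal O(\mu\sqrt{N_\phi}+\epsilon)$ for $\epsilon$-universal parameterizations, and propose a primal-dual algorithm, without a convergence rate.

This leaves a natural question: *how many probes are needed to find a deterministic policy that is as good as $\mathscr D^*_\mu$?* Existing results suggest a number proportional to $N_\phi$. Two-point convex optimization to accuracy $\delta$ takes of the order of $N_\phi/\delta^2$ evaluations [6], [7]. The same factor appears under expectation constraints [8], and the recent bounds of Abronin, Gasnikov and Dvinskikh [9] match it from below. Poor scaling in $N_\phi$ also motivated the move to action-space exploration in [5], which requires derivatives of the policy. Weaker dependence on dimension is known for smooth objectives with small Hessian trace [10], [11]. It is also known for first-order methods with injected isotropic noise, when gradients concentrate near a subspace [12], [13].

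The lower bounds of [6] and [9], however, require the output to lie in the parameter set. A wireless designer has no such requirement, since only the delivered services matter. We show that, without it, smoothing by itself removes the dependence on $N_\phi$. The quantity that takes its place is

$$
d\triangleq\min\{N_\phi,\ N_S+R^2/\mu^2\}.\tag{3}
$$

Our results assume services that are concave in the parameters, and are organized as follows.

**Smoothed Distances (Section III).** We measure progress by the Gaussian-smoothed squared distance to a set of good parameters. The noise of a zeroth-order step can be absorbed by reducing the amount of smoothing in this function (Lemma 4). Its initial value is controlled by $N_S$ rather than $N_\phi$, through a waist inequality for concave maps (Theorem 3).

**Dimension-Free Learning (Section IV).** A close variant of the algorithm of [3] attains $\mathscr D_\mu^*$ with error of order $\sqrt{d/n}$ (Theorem 5). For any prescribed utility level up to $\mathscr D_\mu^*$, the same bound holds for the constraint violation, with no Slater condition (Corollary 6).

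**Matching Lower Bounds (Section V).** No method based on probe outcomes has a better worst-case order, for any values of $N_\phi$, $N_S$ and $R/\mu\ge1$ (Theorem 8).

**Kernel Policies (Section VI).** For policies that are linear in their parameters, the cost of reaching the *unsmoothed* optimum stops growing with $N_\phi$ at $N_\phi=\sqrt n$, and this is sharp (Theorem 9).

Throughout, $\|\cdot\|$ is the Euclidean norm, and vector inequalities and positive and negative parts are entrywise. Let $\Lambda\triangleq\{\lambda\ge0:\|\lambda\|\le1\}$ and $h(\lambda)\triangleq\max_{x\in\mathcal X}\,g(x)-\langle\lambda,x\rangle$. We evaluate a vector $y$ of ergodic services by its *penalized utility*

$$
\mathcal J(y)\triangleq\max_{x\in\mathcal X}\ g(x)-\|(x-y)_+\|=\min_{\lambda\in\Lambda}\ h(\lambda)+\langle\lambda,y\rangle .\tag{4}
$$

The equality is the minimax theorem, and other penalty weights are obtained by rescaling $g$. The function $\mathcal J$ is concave, nondecreasing and 1-Lipschitz. For $\mu\ge0$, put $\mathcal J_\mu^*\triangleq\max_{\|\theta\|\le R}\mathcal J(\bar F_\mu(\theta))$. For concave services, restricting (2) to $\Lambda$ and exchanging minimum and maximum gives $\mathscr D_\mu^*\le\mathcal J^*_\mu$.

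## II. Tools from Gaussian Analysis

For any function $\psi$ on $\mathbb R^N$, write $\psi_\mu(\theta)\triangleq\mathbb E\{\psi(\theta+\mu U)\}$, where $U\sim\mathcal N(0,I_N)$. We use the following known facts.

**Lemma 1 (Gaussian Facts [4], [14], [15]).**

(a) *Let $\psi$ be $L$-Lipschitz and $\mu>0$. Then $\psi_\mu$ is $L$-Lipschitz, has bounded derivatives of every positive order, and satisfies*

$$
|\psi_\mu-\psi|\le\mu L\sqrt N,\qquad \nabla\psi_\mu(\theta)=\mu^{-1}\mathbb E\{\psi(\theta+\mu U)U\},\qquad(\psi_\mu)_\nu=\psi_{\sqrt{\mu^2+\nu^2}} .
$$

*If $\psi$ is concave, then $\psi_\mu$ is concave and is nonincreasing in $\mu\ge0$.*

(b) *(Poincaré) If $\psi$ is locally Lipschitz with polynomial growth, then $\operatorname{Var}\psi(U)\le\mathbb E\|\nabla\psi(U)\|^2$.*

(c) *(Talagrand) If a random vector $X$ has density at most $1/p$ relative to $\mathcal N(0,I_N)$, then it can be coupled with $U'\sim\mathcal N(0,I_N)$ so that $\mathbb E\|X-U'\|^2\le2\log(1/p)$.*

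## III. Smoothed Distances to Feasible Sets

The usual analysis of a stochastic gradient method tracks the squared distance to one good parameter. A zeroth-order step adds noise in all $N_\phi$ coordinates, and that distance charges for each of them. This section constructs a replacement.

### A. Moments of the Probes

Fix $0<\mu\le R$ and a probing radius $0<\nu\le\mu/2$.

**Assumption 1.** *There are numbers $G,B>0$ such that:*

- **C1** *For every $H$, each entry of $F(\cdot,H)$ is concave on $\mathbb R^{N_\phi}$.*
- **C2** *The map $F(\cdot,H)$ is $L(H)$-Lipschitz, with $5\,\mathbb E\{L(H)^4\}\le G^4$.*
- **C3** *Each of $\|F(0,H)\|_{\mathcal L_2}$, $\|F(\mu U,H)\|_{\mathcal L_2}$ and $\max_{x\in\mathcal X}\|x\|$ is at most $B$.*

Condition C3 concerns only the size of the services at the initial parameter, with and without smoothing.

**Proposition 2 (Probe Moments).** *Let Assumption 1 hold. For all $\theta$ and all $\lambda\in\Lambda$, the finite difference*

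$$
Z\triangleq\frac{\langle\lambda,F(\theta+\nu U,H)-F(\theta-\nu U,H)\rangle}{2\nu}\tag{5}
$$

*satisfies $\mathbb E Z^4\le G^4$ and $\mathbb E\{ZU\}=\nabla\langle\lambda,\bar F_\nu\rangle(\theta)$. Moreover, there is a convex $2G$-Lipschitz function $q$ such that $q_\mu(0)\le4B$ and, for all $\theta$,*

$$
\|F(\theta+\nu U,H)\|_{\mathcal L_2}\le q_\nu(\theta)+2G\nu .\tag{6}
$$

*Proof of Proposition 2:* Given $H$, the variable $Z$ is an odd $L(H)$-Lipschitz function of $U$. Lemma 1(b), applied to $Z$ and then to $Z^2$, gives $\mathbb E\{Z^2|H\}\le L(H)^2$ and $\operatorname{Var}(Z^2|H)\le4L(H)^4$. Hence $\mathbb EZ^4\le G^4$. The gradient identity follows from Lemma 1(a) and the symmetry of $U$.

Next, $\rho(\theta)\triangleq\|F(\theta,H)_-\|_{\mathcal L_2}$ is convex by C1 and $G$-Lipschitz by C2. Concavity gives $F(\theta,H)\le2F(0,H)-F(-\theta,H)$. Therefore

$$
\|F(\theta,H)\|_{\mathcal L_2}\le q(\theta)\triangleq\rho(\theta)+\rho(-\theta)+2B .
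$$

By C3, $q_\mu(0)\le4B$. By Lemma 1(b), $\mathbb E\{q(\theta+\nu U)^2\}\le q_\nu(\theta)^2+4G^2\nu^2$, which gives (6). ∎

### B. A Waist Inequality for Concave Services

A feasible point of the surrogate meets its constraints on average over perturbations. An individual perturbation may violate some constraint with probability one. The next result shows that it can nevertheless be repaired by a short move.

**Theorem 3 (Waist at the Mean).** *Let $\psi:\mathbb R^N\to\mathbb R^m$ have concave Lipschitz entries. Then*

$$
\boxed{\ \mathbb E\,\operatorname{dist}^2\big(U,\ \{y:\psi(y)\ge\mathbb E\psi(U)\}\big)\le m.\ }\tag{7}
$$

Linear forms of rank $m-1$ that sum to zero give the value $m-1$, so the bound is nearly attained. Gromov's waist theorem [16] gives a comparable bound for *some* level of any continuous map, whereas we need a level that dominates the mean. Our proof borrows the device of a Gaussian walk that is frozen in a few adaptively chosen directions. It appears in [17], and in Klartag's use of Eldan's stochastic localization [18].

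*Proof of Theorem 3:* For $\eta\ge0$, let $C_\eta\triangleq\{y:\psi(y)\ge\mathbb E\psi(U)-\eta\mathbf 1\}$. By Jensen's inequality, $0\in C_\eta$.

Suppose first that $\psi$ has bounded derivatives of every positive order. Let $u(t,y)\triangleq\psi_{\sqrt{1-t}}(y)$, so that $\partial_tu=-\frac12\Delta u$. Fix an integer $K$ and independent standard Gaussian vectors $\xi_0,\dots,\xi_{K-1}$. Define

$$
Y_0=0,\qquad Y_{j+1}=Y_j+K^{-1/2}P_j\xi_j,
$$

where $P_j$ is the orthogonal projection onto the kernel of the Jacobian of $u(j/K,\cdot)$ at $Y_j$. The vector $U\triangleq K^{-1/2}\sum_j\xi_j$ is standard Gaussian. Since $I-P_j$ has rank at most $m$, orthogonality of martingale increments gives

$$
\mathbb E\|U-Y_K\|^2\le m.\tag{8}
$$

Fix an entry $i$, and let $A_j\preceq0$ be the Hessian of $u^i(j/K,\cdot)$ at $Y_j$. In Taylor's formula the first-order spatial term vanishes, by the choice of $P_j$. Thus

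$$
u^i\big(\tfrac{j+1}K,Y_{j+1}\big)-u^i\big(\tfrac jK,Y_j\big)=\frac{\xi_j^TP_jA_jP_j\xi_j-\operatorname{tr}A_j}{2K}+\mathcal O\Big(\frac{1+\|\xi_j\|^3}{K^{3/2}}\Big),
$$

with constants that depend on $\psi$ and $N$, but not on $K$. Given the past, the first term on the right has mean $-\operatorname{tr}((I-P_j)A_j)/(2K)\ge0$ and variance $\mathcal O(K^{-2})$. Summing over $j$, we find that $\psi^i(Y_K)-\mathbb E\psi^i(U)$ is a nonnegative variable plus an error of $\mathcal L_1$-norm $\mathcal O(K^{-1/2})$.

Hence, for each $\eta>0$, $\mathbb P(Y_K\notin C_\eta)\to0$ as $K\to\infty$. By (8),

$$
\mathbb E\operatorname{dist}^2(U,C_\eta)\le m+\mathbb E\big\{\|U\|^2\,\mathbb 1\{Y_K\notin C_\eta\}\big\}\longrightarrow m .
$$

For general $\psi$, apply this to a smoothing $\psi_\sigma$ with $\psi-\eta\mathbf 1\le\psi_\sigma\le\psi$. It follows that $\mathbb E\operatorname{dist}^2(U,C_{2\eta})\le m$. As $\eta\downarrow0$, the closed sets $C_{2\eta}$ decrease to $C_0$, so the distances increase to $\operatorname{dist}(U,C_0)$. Monotone convergence gives (7). ∎

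### C. Absorbing the Probing Noise

For a nonempty closed convex set $C\subseteq\mathbb R^{N_\phi}$, define

$$
\Phi_s(\theta)\triangleq\mathbb E\operatorname{dist}^2(\theta+\sqrt s\,U,\ C)\quad(s\ge0),\qquad\Phi_s\triangleq0\quad(s<0).
$$

Each $\Phi_s$ is convex with a 2-Lipschitz gradient, and $\Phi_s(\theta)$ is nondecreasing in $s$. For $s,t\ge0$, we have

$$
\mathbb E\,\Phi_{s-t}(\theta+\sqrt t\,U)\le\Phi_s(\theta),\tag{9}
$$

with equality when $t\le s$. Writing $\Pi_C$ for the projection onto $C$, we also have

$$
\nabla\Phi_s(\theta)=2(\theta-c),\qquad c\triangleq\mathbb E\,\Pi_C(\theta+\sqrt s\,U)\in C.\tag{10}
$$

Potentials that average over future noise are familiar in online learning [19], and gradient noise has been interpreted as smoothing in [20]. By (9), independent Gaussian noise costs nothing if $s$ is reduced by its variance. A zeroth-order step is not of this kind, because its length $Z$ depends on its direction $U$. The next lemma shows that this dependence has a cost free of the dimension.

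**Lemma 4 (Noise Absorption).** *Let $(Z,U)$ have any joint distribution for which $U$ is standard Gaussian and $\mathbb EZ^4\le G^4$. Then, for all $s\ge0$, $\gamma>0$ and $\theta$,*

$$
\mathbb E\,\Phi_{s-64\gamma^2(Z^2+G^2)}(\theta+\gamma ZU)\le\Phi_s(\theta)+\gamma\langle\nabla\Phi_s(\theta),\mathbb E\{ZU\}\rangle+288\gamma^2G^2 .\tag{11}
$$

*Proof of Lemma 4:* Let $E_0=\{|Z|\le G\}$ and $E_j=\{2^{j-1}G<|Z|\le2^jG\}$ for $j\ge1$. Fix $j$ with $p_j\triangleq\mathbb P(E_j)>0$, and write $\mathbb E_j$ for expectation given $E_j$. Put

$$
a=2^jG,\quad \ell=\log(1/p_j),\quad b_j=\mathbb E_j\{ZU\},\quad y=\theta+\gamma b_j,\quad \varphi=\Phi_{s-16\gamma^2a^2}.
$$

On $E_j$ we have $a^2\le4(Z^2+G^2)$, so the integrand in (11) is at most $\varphi(\theta+\gamma ZU)$.

Given $E_j$, the density of $U$ relative to the Gaussian is at most $1/p_j$. By Lemma 1(c), we may write $U=U'+\Xi$ under this conditional law, with $U'$ standard Gaussian and $\mathbb E_j\|\Xi\|^2\le2\ell$. Testing against unit vectors gives $\|b_j\|\le a(1+\sqrt{2\ell})$.

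Let $X'$ be an independent copy of $X=ZU$ under the conditional law, and let $\varepsilon$ be an independent uniform sign. Then

$$
\begin{aligned}
\mathbb E_j\varphi(\theta+\gamma X)&\le\mathbb E_j\varphi(y+\gamma(X-X'))\\
&\le\mathbb E_j\varphi(y+2\gamma\varepsilon ZU)\\
&\le\mathbb E_j\varphi(y+2\gamma a\varepsilon U)\\
&\le\tfrac12\mathbb E_j\varphi(y+4\gamma a\varepsilon U')+\tfrac12\mathbb E_j\varphi(y+4\gamma a\varepsilon\Xi).
\end{aligned}
$$

The third inequality holds because $t\mapsto\varphi(y+tU)+\varphi(y-tU)$ is even and convex, and $|Z|\le a$. The other three are Jensen's inequality.

In the last line, the first expectation is at most $\Phi_s(y)$ by (9). Since $\varepsilon\Xi$ is centered and $\nabla\varphi$ is 2-Lipschitz, the second is at most $\varphi(y)+32\gamma^2a^2\ell$. Also, $\varphi\le\Phi_s$. Expanding $\Phi_s(y)$ around $\theta$, we obtain

$$
\mathbb E_j\varphi(\theta+\gamma ZU)\le\Phi_s(\theta)+\gamma\langle\nabla\Phi_s(\theta),b_j\rangle+\gamma^2a^2(2+20\ell).
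$$

Multiply by $p_j$ and sum. We have $p(2+20\log(1/p))\le32p^{3/4}$ on $(0,1]$, and $p_j\le16^{1-j}$ for $j\ge1$ by Markov's inequality. The last terms therefore sum to at most $32\gamma^2G^2\big(1+\sum_{j\ge1}4^j8^{1-j}\big)=288\gamma^2G^2$. ∎

## IV. Dimension-Free Primal-Dual Learning

We analyze the following variant of the method of [3]. It uses central differences, maximizes over $x$ exactly, keeps the multipliers in $\Lambda$, and reuses one of its two probes for the dual step. The parameters are never projected.

> **Algorithm 1** Two-Probe Primal-Dual Learning
>
> **Input:** $n$, $\nu$, and stepsizes $\gamma=\dfrac{R}{20G\sqrt{dn}}$, $\eta=\dfrac1{(B+GR)\sqrt n}$. Set $\theta_0=0$, $\lambda_0=0$.
>
> **For** $k=0,\dots,n-1$:
>
> 1. Draw $U_k\sim\mathcal N(0,I)$. In block $H_k$, probe at $\theta_k\pm\nu U_k$.
> 2. Set $Y_k=F(\theta_k+\nu U_k,H_k)$, and form $Z_k$ from (5) with $\theta_k,\lambda_k,U_k,H_k$.
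> 3. Choose $x_k\in\arg\max_{x\in\mathcal X}\ g(x)-\langle\lambda_k,x\rangle$.
> 4. Set $\theta_{k+1}=\theta_k+\gamma Z_kU_k$ and $\lambda_{k+1}=\Pi_\Lambda\{\lambda_k-\eta(Y_k-x_k)\}$.
>
> **Output:** $\hat\theta=W^{-1}\sum_{k<n}w_kI_k\theta_k$, where $w_k=n-k$, $W=n(n+1)/2$, and $I_k=\mathbb 1\{\sum_{j<k}Z_j^2\le2G^2n\}$.

The indicators $I_k$ guard against unusually large finite differences. As the proof shows, they all equal one with probability at least $1-1/n$.

**Theorem 5 (Attaining the Smoothed Dual Value).** *Let Assumption 1 hold, and let $0<2\nu\le\mu\le R$. Then, for every $n\ge1$,*

$$
\boxed{\ \mathscr D_\mu^*-\mathbb E\,\mathcal J(\bar F(\hat\theta))\ \le\ \mathcal J_\mu^*-\mathbb E\,\mathcal J(\bar F(\hat\theta))\ \le\ \delta_n\triangleq171\,\frac{GR\sqrt d+B}{\sqrt n}.\ }\tag{12}
$$

The output is evaluated through $\bar F$, that is, as a deterministic policy on the actual system.

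*Proof of Theorem 5:* Let $\theta^\circ$ attain $\mathcal J_\mu^*$, and put $y^\circ=\bar F_\mu(\theta^\circ)$ and $y_k=\bar F_\nu(\theta_k)$. Write $\mathbb E_k$ for expectation given the history before block $k$.

*Step 1: The target set.* With $q$ from Proposition 2, define $\Phi$ using

$$
C\triangleq\{\theta:\ \bar F_\nu(\theta)\ge y^\circ,\ \ q_\nu(\theta)\le q_\mu(\theta^\circ)\}.
$$

This set is closed and convex, and contains $\theta^\circ$ by Lemma 1(a). Let $s_0=R^2/(2d)$. We claim that $\Phi_{s_0}(\theta^\circ)\le R^2/2$.

If $d=N_\phi$, this follows from $\Phi_{s_0}(\theta^\circ)\le N_\phi s_0$. Otherwise, $d\ge N_S+1$ and $\nu^2+s_0\le\mu^2$. Apply Theorem 3 to the concave map

$$
\psi(u)=(\bar F_\nu,-q_\nu)(\theta^\circ+\sqrt{s_0}\,u).
$$

Its mean is the smoothing of $(\bar F,-q)$ at radius $\sqrt{\nu^2+s_0}\le\mu$, evaluated at $\theta^\circ$. It therefore dominates $(y^\circ,-q_\mu(\theta^\circ))$, and so $\Phi_{s_0}(\theta^\circ)\le(N_S+1)s_0\le R^2/2$. In both cases, Minkowski's inequality gives

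$$
\Phi_{s_0}(0)\le(R+R/\sqrt2)^2\le3R^2 .\tag{13}
$$

*Step 2: The primal iterates.* Define

$$
s_k=s_0-64\gamma^2\sum_{j<k}(Z_j^2+G^2),\qquad V_k=I_k\Phi_{s_k}(\theta_k),\qquad S=\sum_{k<n}\mathbb EV_k .
$$

The sum $S$ is finite, since each $\theta_k$ is square integrable. Because $s_0=200\gamma^2G^2n$, we have $s_k\ge0$ whenever $I_k=1$ and $k\le n$. On that event, let $c_k\in C$ be the point given by (10). Concavity and $\lambda_k\ge0$ imply

$$
\langle\theta_k-c_k,\ \mathbb E_k\{Z_kU_k\}\rangle\le\langle\lambda_k,y_k-\bar F_\nu(c_k)\rangle\le\langle\lambda_k,y_k-y^\circ\rangle .
$$

As $I_{k+1}\le I_k$, Proposition 2 and Lemma 4 yield

$$
\mathbb E_kV_{k+1}\le V_k-2\gamma I_k\langle\lambda_k,y^\circ-y_k\rangle+288\gamma^2G^2 .
$$

The weights satisfy $\sum_{k<n}w_k(V_k-V_{k+1})\le(n+1)V_0-\sum_{k<n}V_k$. Using (13), we obtain

$$
\mathbb E\sum_{k<n}w_kI_k\langle\lambda_k,y^\circ-y_k\rangle\le\frac{3(n+1)R^2-S}{2\gamma}+144\gamma G^2W.\tag{14}
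$$

*Step 3: The dual iterates.* Let $\beta=B+GR$. When $I_k=1$, we have $\operatorname{dist}^2(\theta_k,C)\le V_k$, and hence $q_\nu(\theta_k)\le4B+2GR+2G\sqrt{V_k}$. By (6), it follows on this event that $\mathbb E_k\|Y_k-x_k\|^2\le(5\beta+2G\sqrt{V_k})^2$. Thus

$$
Q\triangleq\mathbb E\sum_{k<n}I_k\|Y_k-x_k\|^2\le50\beta^2n+8G^2S .
$$

For every $\lambda\in\Lambda$, nonexpansiveness of $\Pi_\Lambda$ gives

$$
\langle\lambda_k-\lambda,Y_k-x_k\rangle\le\frac{\|\lambda_k-\lambda\|^2-\|\lambda_{k+1}-\lambda\|^2}{2\eta}+\frac\eta2\|Y_k-x_k\|^2 .
$$

Sum this with the weights $w_kI_k$, which are nonincreasing and at most $n$. The first terms on the right contribute at most $n/(2\eta)$. Further, $\mathbb E_kY_k=y_k$, so $\sum_kw_kI_k\langle\lambda_k,Y_k-y_k\rangle$ has mean zero, and

$$
\mathbb E\Big\|\sum_{k<n}w_kI_k(Y_k-y_k)\Big\|\le n\sqrt Q\le\frac n{2\eta}+\frac{\eta nQ}2 .
$$

Consequently, for every *random* $\hat\lambda\in\Lambda$,

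$$
\mathbb E\sum_{k<n}w_kI_k\langle\lambda_k-\hat\lambda,y_k-x_k\rangle\le\frac n\eta+\eta nQ\le51\beta n^{3/2}+\frac S{2\gamma}.\tag{15}
$$

The last step uses $8\eta nG^2\le8G\sqrt n/R\le1/(2\gamma)$.

*Step 4: The output.* Let $\hat\lambda$ attain the minimum in (4) at $y=\bar F(\hat\theta)$. By the choice of $x_k$, we have $\mathcal J(y^\circ)\le g(x_k)+\langle\lambda_k,y^\circ-x_k\rangle$. Also, $g(x_k)-\langle\hat\lambda,x_k\rangle\le h(\hat\lambda)$ and $y_k\le\bar F(\theta_k)$. Therefore

$$
\mathcal J(y^\circ)\le h(\hat\lambda)+\langle\hat\lambda,\bar F(\theta_k)\rangle+\langle\lambda_k,y^\circ-y_k\rangle+\langle\lambda_k-\hat\lambda,y_k-x_k\rangle .\tag{16}
$$

Since $y^\circ\le\bar F(\theta^\circ)$ and $\bar F$ is $G$-Lipschitz, we also have

$$
\mathcal J(y^\circ)\le h(\hat\lambda)+\langle\hat\lambda,\bar F(0)\rangle+GR.\tag{17}
$$

Each $Z_j^2$ has conditional mean at most $G^2$ and conditional variance at most $G^4$. By Chebyshev's inequality, $\mathbb P(I_k=0)\le1/n$.

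Use (16) when $I_k=1$ and (17) when $I_k=0$, and average with the weights $w_k/W$. By concavity of $\bar F$, the first two terms on the right average to at most $\mathcal J(\bar F(\hat\theta))$. Take expectations and apply (14) and (15). The terms in $S$ cancel, leaving

$$
\mathcal J_\mu^*-\mathbb E\,\mathcal J(\bar F(\hat\theta))\le\frac{3R^2}{\gamma n}+144\gamma G^2+\frac{102\beta}{\sqrt n}+\frac{GR}n\le\delta_n .\qquad∎
$$

The penalty in (4) allows utility to be traded against feasibility. If a utility level is specified in advance, the two are controlled separately.

**Corollary 6 (Utility & Feasibility).** *Under the conditions of Theorem 5, fix a real number $D\le\mathscr D_\mu^*$. Run Algorithm 1 with the utility $\min\{g,D\}$, and let $\hat x$ attain the corresponding maximum in (4) at $\bar F(\hat\theta)$. Then*

$$
\boxed{\ \mathbb E\,(D-g(\hat x))_++\mathbb E\,\|(\hat x-\bar F(\hat\theta))_+\|\le\delta_n .\ }\tag{18}
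$$

*Proof of Corollary 6:* The maximum in (2) is over a compact convex set. By Sion's minimax theorem, there is a pair $(x,\theta)$ in that set with $x\le\bar F_\mu(\theta)$ and $g(x)\ge D$. Hence $\mathcal J_\mu^*\ge D$ for the truncated utility, and (12) gives (18). ∎

## V. Lower Bounds on Probe Complexity

A *learner with $T$ probes* is any randomized procedure that chooses $T$ parameters adaptively, sees only the probe outcomes, and returns some $\hat\theta\in\mathbb R^{N_\phi}$. It may place any number of its probes in the same block. This covers Algorithm 1 and the method of [3]. It does not cover methods that use the channel state or differentiate the policy, such as [5].

The information bound below is the hypercube argument of [6]. The new ingredient is a pair of problems that remain hard when the output is unconstrained and the benchmark is smoothed.

**Lemma 7 (Hidden Signs).** *Let $\sigma$ be uniform on $\{\pm1\}^r$, let $v=\sigma/\sqrt r$, and let the blocks be independent given $\sigma$, with $H\sim\mathcal N(\alpha v,I_r/r)$. Let $\mathcal T$ consist of a learner's internal randomness and $T$ adaptively chosen linear measurements $\langle\theta,H\rangle$. If $\alpha^2T\le r/100$, then*

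$$
\frac1r\sum_{i=1}^r\mathbb E\,\big|\mathbb E\{\sigma_i|\mathcal T\}\big|\le\frac1{10}.
$$

*Proof of Lemma 7:* Orthogonalize the measurements within each block. The $t$-th one is then either redundant, in which case we set $e_t=0$, or equivalent to $\langle e_t,H\rangle$, for a unit vector $e_t$ that is determined by the past and orthogonal to the earlier ones of its block. In the latter case, its law given $\sigma$ and the past is $\mathcal N(\alpha\langle e_t,v\rangle,1/r)$.

Let $P_\sigma$ be the law of $\mathcal T$, and let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed. The chain rule gives

$$
\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^i})=2\alpha^2\sum_t\mathbb E_\sigma\|e_t\|^2\le2\alpha^2T .
$$

Now $\mathbb E|\mathbb E\{\sigma_i|\mathcal T\}|$ is the total variation distance between the laws of $\mathcal T$ given $\sigma_i=1$ and given $\sigma_i=-1$. It is at most the average over $\sigma$ of $\mathrm{TV}(P_\sigma,P_{\sigma^i})$. By the inequalities of Pinsker and Jensen, its mean over $i$ is at most $\sqrt{\alpha^2T/r}$. ∎

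**Theorem 8 (Optimality of $d$).** *Fix $N_\phi,N_S,T\ge1$, $G>0$ and $0<\mu\le R$. There exist $g$, $\mathcal X$, a level $D$, and a finite family of systems, each satisfying Assumption 1 with $B=GR\sqrt d$ and having $\mathscr D_\mu^*\ge D$, with the following property. For every learner with $T$ probes, some system of the family has*

$$
\boxed{\ D-\mathbb E\,\mathcal J(\bar F(\hat\theta))\ge\frac{GR}{4000}\min\Big\{1,\sqrt{d/T}\Big\}.\ }\tag{19}
$$

*Proof of Theorem 8:* By rescaling parameters and services, assume $R=1$ and $G=3$. Let

$$
r_1=\min\{N_\phi,\lfloor\mu^{-2}\rfloor\},\qquad r_2=\min\{N_\phi,\lfloor(N_S-1)/2\rfloor\},\qquad r=\max\{r_1,r_2\}.
$$

Then $1\le r\le d\le6r$. Take the channels of Lemma 7 with $\alpha=\frac1{10}\min\{1,\sqrt{r/T}\}$. The services will use only the first $r$ parameters, which we still denote by $\theta$. Services not mentioned are zero. Set

$$
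\mathcal X=[0,1]\times\{0\}^{N_S-1},\quad g(x)=\frac{x^1}2,\quad D=\frac{0.59\,\alpha}2,\quad b(\theta)=\frac1r\sum_{i=1}^r(\sqrt r|\theta_i|-1)_+ .
$$

*Case $r=r_1$.* Let $F^1(\theta,H)=\langle\theta,H\rangle-\alpha b(\theta)$. With $\zeta\sim\mathcal N(0,1)$ and $\mu\sqrt r\le1$,

$$
b_\mu(v)=\mathbb E(|1+\mu\sqrt r\zeta|-1)_+\le\mathbb E\zeta_++\mathbb E(\zeta-2)_+<0.41 .
$$

Thus $\bar F^1_\mu(v)\ge0.59\alpha$, and $\mathscr D_\mu^*\ge D$ by weak duality.

*Case $r=r_2>r_1$.* Let $F^1(\theta,H)=\langle\theta,H\rangle$, and let $2r$ further services be $\alpha(r^{-1/2}\pm\theta_i)$. Smoothing leaves all of them unchanged. The choice $\theta=v$, $x^1=\alpha$ is feasible, so again $\mathscr D_\mu^*\ge D$.

In both cases C1 holds. Condition C2 holds with $G=3$, because $L(H)\le\|H\|+\sqrt2\alpha$ and $\|H\|_{\mathcal L_4}\le\alpha+3^{1/4}$. The quantities in C3 are at most $2\sqrt d$.

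Now use (4) with $\lambda^1=1/2$. In the second case, also place the weight $1/(2\sqrt r)$ on each of the added services that is negative at $\theta$; there are at most $r$ of these. Then $\lambda\in\Lambda$ and $h(\lambda)=0$. In both cases, with $t_i=\sqrt r\sigma_i\theta_i$,

$$
\mathcal J(\bar F(\theta))\le\frac\alpha2\big(\langle\theta,v\rangle-b(\theta)\big)=\frac\alpha{2r}\sum_i\big(t_i-(|t_i|-1)_+\big)\le\frac\alpha{2r}\sum_i\mathbb 1\{\sigma_i\theta_i>0\}.
$$

A probe reveals nothing beyond $\langle\theta,H\rangle$. Since $\mathbb P(\sigma_i\hat\theta_i>0)\le\frac12\big(1+\mathbb E|\mathbb E\{\sigma_i|\mathcal T\}|\big)$, Lemma 7 gives $\mathbb E\mathcal J(\bar F(\hat\theta))\le0.55\alpha/2$ on average over $\sigma$. For some $\sigma$, the shortfall from $D$ is therefore at least $\alpha/50$. With $r\ge d/6$, this implies (19). ∎

Theorems 5 and 8 answer the question of Section I. Over the systems satisfying Assumption 1 with $B=GR\sqrt d$, and for $\delta<GR/4000$, the number of probes needed to come within $\delta$ of the smoothed dual value is

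$$
\boxed{\ \Theta\Big(\min\Big\{N_\phi,\ N_S+\frac{R^2}{\mu^2}\Big\}\,\frac{G^2R^2}{\delta^2}\Big).\ }\tag{20}
$$

It is essential that the output may leave the ball. Smoothing does not change linear services, so a learner confined to $\|\theta\|\le R$ is subject to the bound of order $N_\phi/\delta^2$ in [6], however large $\mu$ is.

## VI. Kernel Policies & Discussion

By Theorem 5, the error relative to the *unsmoothed* optimum $\mathcal J_0^*$ is at most $(\mathcal J_0^*-\mathcal J_\mu^*)+\delta_n$. Any bound on the smoothing gap thus becomes a bound on probe complexity. The worst-case gap, of order $\mu\sqrt{N_\phi}$, returns the classical rate. The gap is much smaller for the radial basis and reproducing kernel parameterizations mentioned in [3].

**Assumption 2.** *The policy is $\phi(H,\theta)=\Psi(H)\theta$, for a feature matrix $\Psi(H)\in\mathbb R^{N_R\times N_\phi}$. The map $f(\cdot,H)$ has concave entries and is $\ell(H)$-Lipschitz on $\mathbb R^{N_R}$, with $5\,\mathbb E\{\ell(H)^4\|\Psi(H)\|_F^4\}\le G^4$. Both $\|f(0,H)\|_{\mathcal L_2}$ and $\max_{x\in\mathcal X}\|x\|$ are at most $B_0$.*

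Here $\|\Psi(H)\|_F^2$ is the trace of the policy kernel at $(H,H)$. For a bounded kernel, it stays bounded however many features are used.

**Theorem 9 (Saturation at $\sqrt n$ Parameters).** *Let Assumption 2 hold, let $N_*=\min\{N_\phi,\sqrt n\}$, and run Algorithm 1 with $\mu=R\sqrt{N_*/n}$. Then, with a universal constant,*

$$
\boxed{\ \mathcal J_0^*-\mathbb E\,\mathcal J(\bar F(\hat\theta))\le\mathcal O\Big(\frac{GR\sqrt{N_*+N_S}+B_0}{\sqrt n}\Big).\ }\tag{21}
$$

*Conversely, every learner with $T$ probes has error $\Omega\big(GR\sqrt{\min\{N_\phi,\sqrt T\}/T}\big)$ on some system satisfying Assumption 2 with $N_S=N_R=1$ and $B_0\le GR$.*

*Proof of Theorem 9:* Since $\mathbb E\{\|\Psi(H)U\|^2|H\}=\|\Psi(H)\|_F^2$, we have $\|F(\theta+\mu U,H)-F(\theta,H)\|_{\mathcal L_2}\le G\mu$. Hence Assumption 1 holds with $B=B_0+G\mu$, and $\mathcal J_0^*-\mathcal J_\mu^*\le G\mu$. The choice of $\mu$ gives $d\le N_*+N_S$, so (21) follows from Theorem 5.

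For the converse, take $R=1$, $\mathcal X=[0,1]$ and $g(x)=x/2$. Then $\mathcal J(y)\le y/2$, with equality on $[0,1]$. Use the channels of Lemma 7 with $r=\min\{N_\phi,\lfloor\sqrt T\rfloor\}$ and $\alpha=\frac1{10}\sqrt{r/T}$, so that $\alpha\sqrt r\le1/10$. On the first $r$ parameters, let $\phi(H,\theta)=\langle\theta,H\rangle$, and let

$$
f(a)=a-\chi(a),\qquad\chi(a)=2\big(\sqrt{s^2+a^2}-s\big),\qquad s=\frac4{r\alpha}.
$$

Assumption 2 holds with $G=7$ and $B_0=1$. Since $\chi(a)\le a^2/s$, we have $\bar F(v)\ge\alpha-(\alpha^2+1/r)/s\ge\alpha/2$. Thus $\mathcal J_0^*\ge\alpha/4$.

Put $\bar v=\mathbb E\{v|\mathcal T\}$, $z=\|\hat\theta\|\sqrt{2/(\pi r)}$ and $\kappa=\alpha\|\bar v\|\sqrt{\pi r/2}<1$. Because $\chi$ is even and convex, for every real $c$,

$$
\mathbb E_\zeta\,\chi(c+\|\hat\theta\|\zeta/\sqrt r)\ge\mathbb E_\zeta\,\chi(\|\hat\theta\||\zeta|/\sqrt r)\ge\chi(z).
$$

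It follows that

$$
\mathbb E\{\bar F(\hat\theta)|\mathcal T\}\le\kappa z-\chi(z)\le s\big(2-\sqrt{4-\kappa^2}\big)\le\frac{s\kappa^2}2=\pi\alpha\|\bar v\|^2 .
$$

Lemma 7 gives $\mathbb E\|\bar v\|^2\le1/10$. The error averaged over $\sigma$ is therefore at least $\alpha/4-\pi\alpha/20>0.09\,\alpha$. Rescaling completes the proof. ∎

The exponent $1/4$ is what one would expect after compressing the policy to $\sqrt n$ random features [21]. Theorem 9 shows that Algorithm 1 achieves it with no compression, and that no use of the probes does better. A related lower bound for linear regression from queries appears in [22].

The guarantee carries over to (1). Suppose that $\mathcal P$ contains the parameterized policies, and that (1) has zero duality gap with an optimal multiplier $\lambda^*$ (see [1]). Scale $g$ so that $\|\lambda^*\|\le1/2$. Let $\hat x$ attain the maximum in (4) at $\bar F(\hat\theta)$, and put

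$$
e=\|(\hat x-\bar F(\hat\theta))_+\|,\qquad\Gamma=\mathscr P^*-\mathcal J(\bar F(\hat\theta))=\mathscr P^*-g(\hat x)+e .
$$

Duality gives $g(\hat x)\le\mathscr P^*+e/2$, and hence $e\le2\Gamma$ and $|g(\hat x)-\mathscr P^*|\le\Gamma$. By (21), $\mathbb E\Gamma$ is at most the approximation error $\mathscr P^*-\mathcal J_0^*$ plus $\mathcal O(n^{-1/4})$, uniformly in $N_\phi$.

**Remark 10 (Forward Differences).** The proof of Theorem 5 uses (5) only through the two properties of $Z$ in Proposition 2. Under Assumption 2, the forward differences of [3] have both properties, since $\mathbb E\{\|\Psi(H)U\|^4|H\}\le3\|\Psi(H)\|_F^4$. Thus (21) also holds with the unprojected parameter update of [3].

**Remark 11 (Pointwise Constraints).** Suppose that actions must lie in a compact convex set $\mathcal A$, translated to have the origin in its interior, on which $f(\cdot,H)$ is concave and Lipschitz. Following [23], let $t(a)=\min\{t\ge1:a\in t\mathcal A\}$. Apply the admissible action $a/t(a)$, and report

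$$
\tilde f(a,H)=t(a)\,f(a/t(a),H)-(t(a)-1)M(H)\mathbf 1 .
$$

Here $M(H)$ is a known upper bound on $\max_{\mathcal A}\|f(\cdot,H)\|_\infty+\ell(H)\max_{\mathcal A}\|a\|$. With $t\ge t(a)$ as a free variable, this expression is jointly concave in $(a,t)$ and nonincreasing in $t$. Hence $\tilde f$ is concave. It is also Lipschitz, agrees with $f$ on $\mathcal A$, and never exceeds the delivered service. This brings the AWGN power allocation problem of [3], with kernel policies, within Theorem 9.

**Remark 12 (Scope).** Interference channels are covered when each block may be time-shared among finitely many operating points, since the services are then linear in the time fractions. Services that are nonconcave in the parameters, including those of the deep network policies simulated in [3], are not covered.

## VII. Conclusion

We have determined, up to universal constants, the worst-case number of probes needed to attain the smoothed dual value of a concave ergodic resource allocation problem. The number of policy parameters matters only until it reaches $N_S+R^2/\mu^2$. Beyond that point, the noise that zeroth-order steps leave in the parameters is no more harmful than the smoothing already present in the target. A simple primal-dual method achieves the optimal order, provided that its parameters are not projected. For kernel policies, it learns the unsmoothed optimum at the optimal rate $n^{-1/4}$, with any number of features.
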